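\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf 1}

\title{The Weighted Runs Statistic for Long Sequences\\ and Fitted Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The weighted runs statistic $T$ is the largest $\chi^2$ of a run of positive deviations from a model. Its known exact distribution is a sum over integer partitions, valid when no parameters are fitted. We replace the sum by a formula computable in $O(N\log N)$ operations for $N$ observations, and by a single term with error at most $2^{-N}$ at every threshold. Our main result covers fitted parameters. For every Gaussian linear model with $k$ parameters, $P(T\ge t)$ is at most $1-\exp(-(N-k)e^{-3t/8}/6)$ times a factor that depends only on $t$ and tends to one. Both constants are optimal. Thus the rule ``replace $N$ by $N-k$'' gives the asymptotically least favorable distribution of $T$, with no condition on $k$ or on the design.
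\end{abstract}

\section{Introduction}

A goodness-of-fit statistic can be used only as far as its distribution under the model is known. In a search for a narrow peak in a spectrum, this distribution is needed for very many observations, far into the tail, and usually after the background has been fitted to the same data.

For $x\in\mathbb R^N$, call $i$ a \emph{success} if $x_i>0$ and a \emph{failure} otherwise. A \emph{run} is a maximal interval of successes. Beaujean and Caldwell \cite{BC} proposed the statistic
\[
T(x)=\max_{\text{runs }I}\ \sum_{i\in I}x_i^2 ,
\]
applied to the standardized deviations of the data from the model. We put $T=0$ if there is no success. For $N$ independent standard normal deviations and $t>0$, write
\[
F_N(t)=P(T<t),\qquad p_N(t)=1-F_N(t).
\]
Conditioning on at least one success, as in \cite{BC}, divides $p_N$ by $1-2^{-N}$.

The main result of \cite{BC} expresses $p_N(t)$ as a sum over integer partitions. It has two limitations. First, the sum has $\exp(\Theta(\sqrt N))$ terms. Beaujean, Caldwell and Reimann \cite{BCR} reach large $N$ by extrapolating from $N\approx100$. Their formula is supported by numerical tests but has no error bound. Second, the model must be fully specified. For fitted parameters, \cite{BC} notes that the $N-k$ rule of the $\chi^2$ test does not carry over, and reports from simulation that ignoring the fit is conservative. We know of no theorem for this case. The same difficulty arises for the longest run of residuals \cite{AL}.

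Independent trials are otherwise well understood. Generating functions for runs are classical \cite{Feller}. For the extreme value theory of the longest run see \cite{GSW}, and for strong laws for sums over runs see \cite{Frolov}. One-term formulae for the generalized Fibonacci numbers, which count sequences without long runs, are given in \cite{DD}, and are derived from renewal theory in \cite{Chr}. These methods do not apply to residuals, whose covariance is singular and may have arbitrary long-range structure. We use instead the Brascamp--Lieb inequality \cite{BL,Ball} and Barthe's proof of it by transport \cite{Barthe}. Its form for Gaussian vectors is discussed in \cite{CDP}. The transport proof has been used to obtain stability results in convex geometry \cite{BH}.

Sec.~\ref{sec:known} removes the first limitation by a short renewal argument. Sec.~\ref{sec:fit} states our main result, a sharp bound on the distribution of $T$ after an arbitrary linear fit. Sec.~\ref{sec:ex} compares the formulae with published numbers, and sec.~\ref{sec:disc} discusses their scope. The main result is proved in the appendix.

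Throughout, $\theta=3/8$. The standard normal density, distribution function and tail are $\varphi$, $\Phi$ and $\bar\Phi$. All constants $C$ and all implied constants are absolute.

\section{Runs statistic}\label{sec:known}

We start with the general setting of \cite{BC}. The observations are independent, successes have probability $1/2$, and a run of length $l$ has weight below $t$ with probability $G_l$. Put $G_0=1$ and $G(x)=\sum_{l\ge0}G_lx^l$. For the statistic above, $G_l=P(\chi^2_l<t)$.

\begin{thm}\label{thm:known}
For arbitrary weights,
\begin{equation}\label{eq:exact}
F_N(t)=2^{-N}\,[x^{N+1}]\,\frac1{1-xG(x)} .
\end{equation}
Suppose that $G_1>0$ and that $G_l$ is nonincreasing in $l$, as it is for $\chi^2$ weights. Let $x_t\in[\frac12,1)$ solve $xG(x)=1$, and put $A_t=1/(x_t+x_t^3G'(x_t))$. Then for every $N$,
\begin{equation}\label{eq:oneterm}
\bigl|F_N(t)-A_t(2x_t)^{-N}\bigr|\le 2^{-N}.
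\end{equation}
\end{thm}

\begin{proof}
A sequence with $j$ failures consists of these failures and $j+1$ possibly empty runs. Hence $\sum_N2^NF_Nx^N=\sum_jx^jG(x)^{j+1}$, which gives \eqref{eq:exact}.

The bound \eqref{eq:oneterm} is a renewal estimate of the kind studied in \cite{BeL,Chr}; we prove it directly. The root exists because $x+G_1x^2\le xG(x)\le x/(1-x)$. Put $B_n=\sum_{j\ge1}G_{n+j-1}x_t^j$ and $B(x)=\sum B_nx^n$. Then
\[
1-xG(x)=(1-x/x_t)B(x),\qquad B(x_t)=1+x_t^2G'(x_t),
\]
and $1=B_0\ge B_1\ge\dots\ge0$. Consequently the reciprocal of
$(1-x)B(x)=1-\sum_{n\ge1}(B_{n-1}-B_n)x^n$
has coefficients $v_n\in[0,1]$, by induction. With $v_{-1}=0$,
\[
[x^n]\frac1{1-xG(x)}=\sum_{j=0}^n(v_j-v_{j-1})x_t^{j-n}.
\]
The sum over all $j\ge0$ equals $x_t^{-n}/B(x_t)$. The terms with $j>n$ add up to
\[
x_t\Bigl((1-x_t)\sum_{i\ge1}v_{n+i}x_t^{i-1}-v_n\Bigr)\in[-1,1].
\]
Take $n=N+1$.
\end{proof}

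Given $G_1,\dots,G_N$, formula \eqref{eq:exact} requires one inversion of a power series. This takes $O(N^2)$ arithmetic operations directly, or $O(N\log N)$ by Newton iteration and the fast Fourier transform. In \eqref{eq:oneterm}, the numbers $x_t$ and $A_t$ do not depend on $N$.

From now on the weights are the $\chi^2$ weights. Then $G(x)=(1-x)^{-1}-E_t(x)$, where
\begin{equation}\label{eq:closed}
E_t(x)=\frac{2x}{1-x^2}\Bigl(\bar\Phi(\sqrt t)+x\,e^{-(1-x^2)t/2}\,\Phi(x\sqrt t)\Bigr).
\end{equation}
Indeed, both expressions for $G$ tend to $(1-x)^{-1}$ as $t\to\infty$, and both have $t$-derivative $x\varphi(\sqrt t)/\sqrt t+x^2e^{-(1-x^2)t/2}\Phi(x\sqrt t)$. For the series this follows by separating even and odd $l$ and using $\Phi(y)=\frac12+\varphi(y)\sum_{j\ge0} y^{2j+1}/(2j+1)!!$.

\begin{cor}\label{cor:gumbel}
Uniformly for $1\le t\le N$,
\[
p_N(t)=\bigl(1+O(t/N+e^{-t/8})\bigr)\Bigl(1-\exp\bigl(-\tfrac N6e^{-3t/8}\bigr)\Bigr).
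\]
\end{cor}

\begin{proof}
We may assume that $t$ is large. Since $(xG)'\ge1$, we have $x_t-\frac12\le E_t(\frac12)=O(e^{-\theta t})$. By \eqref{eq:closed},
\[
2x_t-1=x_t(1-x_t)E_t(x_t)=\tfrac16e^{-\theta t}\bigl(1+O(e^{-t/8})\bigr),
\qquad A_t=1+O(te^{-\theta t}).
\]
Insert this in \eqref{eq:oneterm} and use $2^{-N}\le e^{-\theta t}$.
\end{proof}

\section{Runs statistic after a fit}\label{sec:fit}

Let the observations be independent and normal with known variances, and let their mean vector lie in a given $k$-dimensional linear space. After a weighted least squares fit, divide each residual by the standard deviation of its observation. The resulting vector $R$ is centered Gaussian, and its covariance is an orthogonal projection of trace $N-k$. The following theorem applies to all such vectors.

\begin{thm}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $R\in\mathbb R^N$ be centered Gaussian with covariance $\Sigma\preceq\Id$ and $D=\operatorname{tr}\Sigma\ge1$. Then for all $t\ge1$,
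\begin{equation}\label{eq:main}
P\bigl(T(R)\ge t\bigr)\le\bigl(1+Ct^{-1/300}\bigr)\Bigl(1-\exp\bigl(-\tfrac D6e^{-3t/8}\bigr)\Bigr).
\end{equation}
\end{thm}

The bound is asymptotically attained for every $k$. If the first $k$ means are free and the others are known, then $R$ consists of $k$ zeros and $N-k$ independent standard normal variables, and Corollary~\ref{cor:gumbel} applies. So neither $3/8$ nor $1/6$ can be improved.

\begin{cor}[The $N-k$ rule]
Let $D\to\infty$ through the integers. Let $\alpha=\alpha_D$ be bounded away from one, with $\log(1/\alpha)=o(D)$, and define $t_D$ by $p_D(t_D)=\alpha$. Then
\[
\sup P\bigl(T(R)\ge t_D\bigr)=(1+o(1))\,\alpha ,
\]
where the supremum is over all $N$, $k$ and linear models with $N-k=D$.

If $\log(1/\alpha)=o(\sqrt D)$, the upper bound also holds for $\widehat T=D\,T(R)/|R|^2$. Thus the variances need only be known up to a common factor.
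\end{cor}

\begin{proof}
We have $t_D\to\infty$, since $p_D(t)\to1$ for fixed $t$. By Corollary~\ref{cor:gumbel}, $t_D=O(\log(D/\alpha))=o(D)$, and the right side of \eqref{eq:main} at $t_D$ is $(1+o(1))\alpha$. The model just described has rejection probability exactly $\alpha$.

For the last claim, $\widehat T$ depends only on the direction of $R$, which is independent of $|R|^2\sim\chi^2_D$. Hence
\[
P(T(R)\ge t_D-\epsilon)\ge P(\widehat T\ge t_D)\,P\bigl(\chi_D^2\ge D(1-\epsilon/t_D)\bigr).
\]
The last factor tends to one for fixed $\epsilon>0$, because $t_D=o(\sqrt D)$. Apply \eqref{eq:main} and let $\epsilon\to0$.
\end{proof}

\section{Example}\label{sec:ex}

By Corollary~\ref{cor:gumbel}, the critical value at a fixed level $\alpha$ is
\[
\frac83\log\frac{N}{-6\log(1-\alpha)}+o(1).
\]
The slopes $2.8$ to $3.0$ found empirically in \cite{BC} therefore have the common limit $8/3$. For $N=1000$ and $\alpha=0.05,\ 0.01,\ 0.001$, the leading term gives $21.6,\ 25.9,\ 32.1$. The Monte Carlo values in \cite{BC} are $21.6,\ 25.9,\ 32.0$.

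The axion search in \cite{BCR} has $N=24576$ and observes $T=57.3$. The leading term of Corollary~\ref{cor:gumbel} is $1.9\cdot10^{-6}$, which agrees with the extrapolated value reported there. When a guaranteed value is needed, one can use \eqref{eq:oneterm}. Since $p_N(t)\ge\bar\Phi(\sqrt t)$, it gives $p_N(t)$ with relative error below $10^{-15}$ whenever $N\ge100$ and $t\le60$.

\section{Discussion}\label{sec:disc}

For a fully specified model, Theorem~\ref{thm:known} makes simulation and extrapolation unnecessary. For fitted linear models, Theorem~\ref{thm:main} proves an asymptotic and stronger form of the conservativeness observed in \cite{BC}: the critical value for $N$ observations may be lowered to that for $N-k$. No further reduction by a fixed amount is valid for all designs.

The rule describes the worst case, and a particular design can be more conservative. It is also asymptotic. We have not optimized the exponent $1/300$ or computed $C$, so \eqref{eq:main} does not certify a numerical $p$-value at moderate $t$. Nonlinear fits are not covered.

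\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section*{Appendix}

We prove Theorem~\ref{thm:main}. The Brascamp--Lieb inequality gives the exponent $\theta$ at once, because $\int_0^\infty e^{\theta z^2}\varphi(z)\,dz=1$. The work lies in the prefactor $D/6$. We first describe the intervals on which the inequality is nearly sharp. We then bound the expected number of heavy runs, and finally pass to the distribution function.

We may assume that $t$ exceeds a large absolute constant. Put
\[
\lambda=t^{1/300},\quad w=\lambda^{147},\quad M=\lambda^{130},\quad \delta=\lambda^{-40},\quad\eta=\lambda^{-7}.
\]
A quantity is \emph{negligible} if it is $O(e^{-\lambda/C})$. It remains so when multiplied by a fixed power of $t$. We write $z_\pm=\max(\pm z,0)$.

\subsection*{Transport and the Defect of an Interval}

Deleting coordinates of variance zero can only increase $T$, so assume there are none. Since $\Sigma\preceq\Id$, we can write
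\[
R_i=\sqrt{c_i}\,Z_i,\qquad Z_i=\langle u_i,g\rangle,\qquad \sum_ic_iu_iu_i^{\top}=\Id .
\]
Here $g$ is a standard Gaussian vector, the $u_i$ are unit vectors, and $0<c_i\le1$. To obtain equality in the last relation we have added finitely many extra indices. They are included in unrestricted sums, but belong to no interval. Put
\[
\rho_{ij}=\langle u_i,u_j\rangle,\quad c(J)=\sum_{i\in J}c_i,\quad S_J=\sum_{i\in J}R_i^2,\quad m_J=\sum_{i\in J}c_iu_i .
\]
We call $c(J)$ the \emph{mass} of $J$. Note that $\sum_jc_j\rho_{ij}^2=1$ and $|\sum_i c_ix_iu_i|^2\le\sum_i c_ix_i^2$. The matrix $\Pi=(\sqrt{c_ic_j}\rho_{ij})$ is the orthogonal projection onto the vectors of the form $(\sqrt{c_i}\langle u_i,x\rangle)_i$. Let $\Pi^\perp=\Id-\Pi$.

Let $f_i$ be functions with $\int f_i\varphi<\infty$, each having finitely many discontinuities and locally bounded logarithm. Define
\[
dQ=\prod_if_i(Z_i)^{c_i}\,dP,\qquad \kappa=\prod_i\Bigl(\int f_i\varphi\Bigr)^{c_i}.
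\]
Let $\tau_i$ be the increasing map that carries the density $f_i\varphi/\int f_i\varphi$ to $\varphi$, and set
\[
\hat g=\sum_ic_i\tau_i(Z_i)u_i,\qquad Y_i=\langle u_i,\hat g\rangle,\qquad \zeta_i=\sqrt{c_i}\,\bigl(\tau_i(Z_i)-Y_i\bigr).
\]
Then $\Pi\zeta=0$. The following is Barthe's argument \cite{Barthe} with the remainder retained.

\begin{fact}\label{fact:BL}
For measurable $F\ge0$, we have $\int F(\hat g)e^{|\zeta|^2/2}\,dQ\le\kappa\,EF(g)$.
\end{fact}

\begin{proof}
The Lebesgue density of $Q/\kappa$ is $\prod_i[\varphi(\tau_i(Z_i))\tau_i'(Z_i)]^{c_i}$. We have $\sum c_i\tau_i(Z_i)^2=|\hat g|^2+|\zeta|^2$. Ball's inequality, $\prod s_i^{c_i}\le\det\sum c_is_iu_iu_i^\top$ for $s_i>0$ \cite{Ball,Barthe}, bounds $\prod\tau_i'(Z_i)^{c_i}$ by the Jacobian of $g\mapsto\hat g$. This map is the gradient of a strictly convex function, hence injective. Change variables.
\end{proof}

In particular we recover the Brascamp--Lieb inequality
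\begin{equation}\label{eq:BL}
E\prod_if_i(Z_i)^{c_i}\le\prod_i\Bigl(\int f_i\varphi\Bigr)^{c_i},
\end{equation}
which is valid for all measurable $f_i\ge0$. Suppose that $\kappa\le2$ and that $F\ge0$ is $L$-Lipschitz. Fact~\ref{fact:BL} and Gaussian concentration show that, outside a set of negligible $Q$-measure,
\begin{equation}\label{eq:conc}
|\zeta|^2\le\lambda,\qquad \bigl|F(\hat g)-(EF(g)^2)^{1/2}\bigr|\le L\sqrt\lambda .
\end{equation}

\begin{defn}
For $m\ge1$ let $\Gamma_m(J)=c(J)-\sum_{i,j\in J}c_ic_j\rho_{ij}^m$. The \emph{defect} of $J$ is $\Gamma(J)=\Gamma_1(J)+\Gamma_3(J)$.
\end{defn}

For a function $h$ put $V_{h,J}(x)=(\sqrt{c_i}\,h(\langle u_i,x\rangle)\one_J(i))_i$. Its Lipschitz constant is at most that of $h$. If $h_m$ are the coefficients of $h$ in the orthonormal Hermite basis, then $Eh(Z_i)h(Z_j)=\sum h_m^2\rho_{ij}^m$, so
\begin{equation}\label{eq:herm}
E|\Pi^\perp V_{h,J}(g)|^2=\sum_{m\ge0}h_m^2\,\Gamma_{m+1}(J).
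\end{equation}
Taking Hermite polynomials for $h$ shows that $0\le\Gamma_m(J)\le c(J)$, and that $\sqrt{\Gamma(J)}$ is a seminorm of $\one_J$. From $0\le1-\rho^{m-2}\le(m-2)(1-\rho)$ for $m\ge3$ we get $\Gamma_2\le\Gamma_3$ and $\Gamma_m\le m\Gamma$. Hence \eqref{eq:herm} is at most $\Gamma(J)\int(h^2+h'^2)\varphi$.

\begin{fact}\label{fact:psi}
The function $\psi(y)=2\bar\Phi^{-1}(\bar\Phi(y)/2)$ satisfies $\psi>0$, $0<\psi'<2$, $\psi''>0$, $|(\psi^2)''|\le C$ and $\int\psi^2\varphi=4$.
\end{fact}

\begin{proof}
The map $v=\psi/2$ carries the normal law to the half-normal law, and $v>y_+$. With $H=\varphi/\bar\Phi$,
\[
v'=H(y)/H(v),\qquad v''=v'(vv'-y).
\]
The function $H$ increases, and $H(y)/y$ decreases for $y>0$. Hence $0<v'<1$ and $v''>0$. As $y\to-\infty$, both $v$ and $v'$ are $O(\varphi(y))$. As $y\to\infty$, the relations $H(y)=y+O(1/y)$ and $\int_y^vH=\log2$ give $v=y+O(1/y)$ and $vv'-y=O(1/y)$. So $v'^2+vv''$ is bounded.
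\end{proof}

Our basic choice of $f_i$ is
\[
f(z)=\exp\bigl(\theta z^2-\lambda\one\{z\le0\}\bigr),\qquad\int f\varphi=1+e^{-\lambda}.
\]
Let $Q_J$ be the measure $Q$ with $f_i=f$ on $J$ and $f_i=1$ elsewhere. It has $\kappa\le2$ when $c(J)\le t$.

\begin{lem}\label{lem:struct}
Suppose that $\kappa\le2$ and that $f_i=f$ on a set $J$ with $c(J)\le t$. Outside a set of negligible $Q$-measure,
\begin{gather}
S_J\le16c(J)+\lambda,\qquad \sum_{i\in J}c_i\bigl(Z_i-\psi(Y_i)\bigr)^2\le C\lambda,\label{eq:close}\\
\Bigl|S_J-\sum_{i\in J}c_i\psi(Y_i)^2\Bigr|\le C\bigl(\lambda+\Gamma(J)\bigr).\label{eq:sum}
\end{gather}
If $\Gamma(J)>\lambda^2$, the total mass of $Q_J$ is negligible.
\end{lem}

\begin{proof}
Multiplying $f$ by $e^{z^2/16}$ gives an integral at most $2$. Multiplying it by $e^{z_-^2/16}$ gives $1+O(e^{-\lambda})$. By \eqref{eq:BL} and Markov's inequality, $S_J\le16c(J)+\lambda$ and $\sum_Jc_i(Z_i)_-^2\le\lambda$ outside a negligible set.

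For $i\in J$ and $y=\tau_i(z)$, integration of $f\varphi$ gives
\[
z_+=2\bar\Phi^{-1}\bigl(\tfrac12\min\{1,(1+e^{-\lambda})\bar\Phi(y)\}\bigr).
\]
As $s\mapsto\bar\Phi^{-1}(e^{-s})$ is Lipschitz on $[\log2,\infty)$, it follows that $|z_+-\psi(\tau_i(z))|\le Ce^{-\lambda}$. Together with $|\zeta|^2\le\lambda$ and $\psi'<2$, this proves \eqref{eq:close}. With $h=(\psi^2)'$, Taylor's formula and $\Pi\zeta=0$ also give
\[
S_J=\sum_Jc_i\psi(\tau_i(Z_i))^2+O(\lambda)
=\sum_Jc_i\psi(Y_i)^2+\langle\Pi^\perp V_{h,J}(\hat g),\zeta\rangle+O(\lambda).
\]
By \eqref{eq:conc} and \eqref{eq:herm}, $|\Pi^\perp V_{h,J}(\hat g)|\le C(\sqrt{\Gamma(J)}+\sqrt\lambda)$ outside a negligible set. This proves \eqref{eq:sum}.

Now let $Q=Q_J$ and $h(y)=\psi(y)-y$. Off $J$ the maps $\tau_i$ are the identity. So by \eqref{eq:conc} and \eqref{eq:close}, $V_{h,J}(\hat g)$ is within $C\sqrt\lambda$ of $(\sqrt{c_i}(Z_i-Y_i))_i$, which lies in the range of $\Pi$. Thus $|\Pi^\perp V_{h,J}(\hat g)|\le C\sqrt\lambda$ outside a negligible set.

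On the other hand, $h_0>0$ and $h_2>0$ by Fact~\ref{fact:psi}, so \eqref{eq:herm} is at least $\Gamma(J)/C$. If $\Gamma(J)>\lambda^2$, then \eqref{eq:conc} gives $|\Pi^\perp V_{h,J}(\hat g)|\ge\lambda/C$ outside a negligible set. The two exceptional sets therefore cover the whole space.
\end{proof}

\subsection*{The Expected Number of Heavy Runs}

An interval of moderate mass may contain arbitrarily many indices. We therefore enforce only a random sample of the sign conditions.

\begin{defn}
Mark each $i\in\{1,\dots,N\}$ with probability $p_i=1-e^{-\lambda c_i}\le\lambda c_i$, independently of the other marks and of $g$. The \emph{barriers} are the marked failures and the two endpoints $0$ and $N+1$, for which we put $p_0=p_{N+1}=1$. Let $T^*$ be the largest $S_I$ over the intervals $I=(a,b)$ between consecutive barriers.
\end{defn}

Clearly $T\le T^*$.

\begin{prop}\label{prop:first}
$P(T^*\ge t)\le(1+C/\lambda)\,De^{-\theta t}/6$.
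\end{prop}

\begin{proof}
For $a<b$ write $I=(a,b)$ and $d=c(I)$. Let $P_{ab}$ be the probability that $a,b$ are consecutive barriers and $S_I\ge t$. Averaging over the marks gives
\[
P_{ab}=p_ap_b\int\one\{Z_a\le0,\ Z_b\le0,\ S_I\ge t\}\,e^{-\theta S_I}\,dQ_I ,
\]
where sign conditions at the endpoints $0,N+1$ are omitted. We bound $\sum P_{ab}$.

\medskip\noindent\emph{Step 1: discarding pairs.}
For $s=\pm t^{-1/2}$, the integrand is at most $e^{-\theta t}e^{s(S_I-t)}$. By \eqref{eq:BL}, for the appropriate sign,
\[
P_{ab}\le p_ap_be^{-\theta t}e^{-st}\Bigl(\frac{1+e^{-\lambda}}{\sqrt{1-8s}}\Bigr)^{d}
\le Cp_ap_be^{-\theta t}e^{-|d-t/4|/\sqrt t}.
\]
We have $\sum_a p_a\le2\lambda D$. For fixed $a$, the sum of $p_b$ over a unit range of $d$ is $O(\lambda)$, and likewise with $a$ and $b$ exchanged. Hence the pairs with $|d-t/4|>\lambda\sqrt t$ contribute a negligible multiple of $De^{-\theta t}$.

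Other pairs exist only if $D\ge t/5$, which we now assume. They satisfy
\begin{equation}\label{eq:weight}
\sum p_ap_b=O(D\lambda^3\sqrt t)=O(Dw\lambda^6).
\end{equation}
Those with $a=0$ or $b=N+1$ contribute $O(\lambda^2\sqrt t\,e^{-\theta t})=O(De^{-\theta t}/\lambda)$. Those with $\Gamma(I)>\lambda^2$ contribute a negligible multiple of $De^{-\theta t}$, by Lemma~\ref{lem:struct}. We are left with the \emph{retained} pairs:
\[
1\le a<b\le N,\qquad |d-t/4|\le\lambda\sqrt t=\lambda^{151},\qquad\Gamma(I)\le\lambda^2 .
\]

\medskip\noindent\emph{Step 2: widening the threshold to a window.}
Put
\[
q_{ab}=Q_I(Z_a\le0,\ Z_b\le0,\ t\le S_I\le t+w).
\]
We claim that for retained pairs
\begin{equation}\label{eq:smooth}
P_{ab}\le p_ap_be^{-\theta t}\Bigl((1+C/\lambda)\frac{q_{ab}}{\theta w}+O(e^{-\lambda/C})\Bigr).
\end{equation}
By Chernoff's bound, $I$ has more than $\lambda t$ marks with probability at most $e^{-\lambda t/3}$, which the error term absorbs. Fix a set of at most $\lambda t$ marks in $I$. Let $\mathcal C$ be the cone on which $Z_a,Z_b\le0$ and $Z_i>0$ for all marked $i\in I$. Let $d\nu=\one_{\mathcal C}e^{\theta S_I}dP$.

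Let $\Omega=\sum_Ic_iu_iu_i^\top$. Its eigenvalues $\sigma\in[0,1]$ satisfy $\sum\sigma=d$ and $\sum\sigma(1-\sigma)=\Gamma_2(I)\le\lambda^2$. In the coordinates $\xi=(\Id-2\theta\Omega)^{1/2}g$, the measure $\nu$ is a multiple of the standard Gaussian measure restricted to a cone. Also $S_I=|L\xi|^2$, where $L=[\Omega(\Id-2\theta\Omega)^{-1}]^{1/2}$ and $L^2\preceq4\Omega$.

Let $W$ be spanned by the normals defining this cone and by the eigenvectors with $\sigma>1/2$. Its dimension $n$ is at most $2\lambda t$. Write $\xi=r\omega+y$, with $r\ge0$, a unit vector $\omega\in W$, and $y\perp W$. If $\nu\ne0$, normalize it to a probability measure. Then $r,\omega,y$ are independent, $r^2\sim\chi^2_n$, and $y$ is standard Gaussian in $W^\perp$. Moreover $E|Ly|^2\le4\sum_{\sigma\le1/2}\sigma\le8\lambda^2$. So except with negligible probability,
\[
|Ly|\le4\lambda,\qquad |r-\sqrt n|\le\lambda .
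\]

Fix $\omega$ and such a $y$. The values of $r$ with $S_I\in[t,t+w]$ form an interval, on which
\[
\frac{dS_I}{d\log r}=2S_I-2\langle Ly,L\xi\rangle=2t\bigl(1+O(\lambda/\sqrt t)\bigr).
\]
Hence $\log r$ varies by $O(w/t)$ there. We may assume that this interval meets $\{|r-\sqrt n|\le\lambda\}$, as otherwise it lies in the exceptional set. Then on the interval, the density of $\log r$ has logarithmic derivative $n-r^2=O(\lambda^{3/2}\sqrt t)$. Since $w=\sqrt t/\lambda^3$, the conditional density of $S_I$ is constant on $[t,t+w]$ up to a factor $1+O(1/\lambda)$. For $S_I>t+w$ the factor $e^{-\theta(S_I-t)}$ is negligible. Therefore
\[
\int_{S_I\ge t}e^{-\theta(S_I-t)}d\nu\le\frac{1+C/\lambda}{\theta w}\,\nu(t\le S_I\le t+w)+O(e^{-\lambda/C})\int d\nu .
\]
The average of the unnormalized $\nu$ over all sets of marks is $Q_I$ restricted to $\{Z_a,Z_b\le0\}$. This proves \eqref{eq:smooth}.

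Since $16\theta=6$, it remains to show that
\begin{equation}\label{eq:goal}
\sum_{\text{retained}}p_ap_bq_{ab}\le(1+C/\lambda)\,Dw/16 .
\end{equation}

\medskip\noindent\emph{Step 3: clusters.}
We show that most endpoints belong to a cluster of nearly equal vectors $u_j$ of total mass about one. Such a cluster will play the role of one independent observation.

Cut $\{1,\dots,N\}$ into consecutive \emph{blocks} with masses in $[M,3M]$. An index $i$ in a block $A$ is \emph{good} if
\[
c(\{j\in A:|u_j-u_i|\le\delta\})\ge1-\delta .
\]
Since $\sum_jc_j\rho_{ij}^2=1$, the indices with $|u_j-u_i|\le5\delta$ have mass below $3/2$. Hence two good indices of $A$ cannot have $2\delta<|u_i-u_j|\le4\delta$. So $|u_i-u_j|\le2\delta$ is an equivalence relation on the good indices of $A$.

Choose a member $i_0$ of each class. For every $a$ in that class define the \emph{cluster} $K_a=\{j\in A:|u_j-u_{i_0}|\le2\delta\}$. It contains the class, and $1-\delta\le c(K_a)\le2$. The $\delta$-balls around the chosen vectors are disjoint, so $A$ has at most $c(A)/(1-\delta)$ classes. Define a seminorm by
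\[
\|x\|_a^2=\sum_{j\in K_a}c_j\langle u_j-u_a,x\rangle^2\le32\delta^2|x|^2 .
\]
A retained pair is \emph{regular} if $a$ and $b$ are good and $\|m_I\|_a,\|m_I\|_b\le\lambda^{-15}$.

To count the other pairs, fix $b$, and let $\mathcal A$ be the set of $a$ for which $(a,b)$ is retained. It lies in an interval of mass $O(\lambda^{151})$, and so meets $O(\lambda^{21})$ blocks. In one such block let $a_0,a_1$ be its first and last elements, and put $J=(a_0,a_1]$. By the seminorm property, $\Gamma(J)\le4\lambda^2$. In
\[
\Gamma_3(J)=\sum_{i\in J}c_i\Bigl(1-\sum_{j\in J}c_j\rho_{ij}^3\Bigr)
\]
every bracket is nonnegative. If $i$ is not good, its bracket is at least $\delta^3/2$, because $\rho_{ij}^3\le(1-\delta^2/2)\rho_{ij}^2$ whenever $|u_i-u_j|>\delta$. So the elements of $\mathcal A$ that are not good have mass $O(\lambda^{21}\lambda^2\delta^{-3})=O(\lambda^{143})$.

Next cut the interval containing $\mathcal A$ into $O(\lambda^{111})$ pieces of mass at most $1/\delta$. In one piece let $a_0$ be the first element of $\mathcal A$, and put $I_0=(a_0,b)$ and $x_j=\langle u_j,m_{I_0}\rangle$. Then
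\[
\sum_jc_j\bigl(x_j-\one_{I_0}(j)\bigr)^2=\Gamma_1(I_0),\qquad
\sum_{i,j}c_ic_j\rho_{ij}^2\bigl(\one_{I_0}(i)-\one_{I_0}(j)\bigr)^2=2\Gamma_2(I_0).
\]
It follows that $\sum_{i,j}c_ic_j\rho_{ij}^2(x_i-x_j)^2=O(\lambda^2)$. As $\rho_{aj}^2\ge1/2$ for $j\in K_a$, we obtain $\sum_{a\text{ good}}c_a\|m_{I_0}\|_a^2=O(\lambda^2)$.

For good $a\in\mathcal A$ in the piece, $|m_{(a,b)}-m_{I_0}|^2\le1/\delta$, so $\|m_{(a,b)}-m_{I_0}\|_a^2\le32\delta$. Thus $\sum c_a\|m_{(a,b)}\|_a^2$ is $O(\lambda^2)$ per piece and $O(\lambda^{113})$ in total. By Markov's inequality, the good $a\in\mathcal A$ with $\|m_{(a,b)}\|_a>\lambda^{-15}$ have mass $O(\lambda^{143})$.

The same estimates hold with the two ends exchanged. Since $q_{ab}\le2$, the irregular pairs contribute $O(\lambda^2D\lambda^{143})=O(Dw/\lambda)$ to \eqref{eq:goal}.

\medskip\noindent\emph{Step 4: each end costs a factor $1/2$.}
Let $(a,b)$ be regular, with $a$ in block $A$ and $b$ in block $B$. These blocks differ because $d>3M$. Let $J$ be the union of the blocks strictly between them. Then $c(I\setminus J)=O(M)$, and $\Gamma(J)=O(M)$ by the seminorm property.

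Use the transport belonging to $Q_I$, and put
\[
\tilde g=\sum_{i\in I}c_i\psi(Y_i)u_i+\sum_{i\notin I}c_iY_iu_i .
\]
This is a $2$-Lipschitz function of $\hat g$. For a standard Gaussian argument its mean is $\mu m_I$, where $\mu=\int\psi\varphi$, and the Poincar\'e inequality gives $E\|\tilde g-\mu m_I\|_a^2=O(\delta^2)$. By \eqref{eq:conc} and \eqref{eq:close}, outside a $Q_I$-negligible set we have $\|\tilde g-\mu m_I\|_a=O(\delta\sqrt\lambda)$ and $|g-\tilde g|=O(\sqrt\lambda)$. By regularity, and \eqref{eq:close} applied to $I\setminus J$, we may therefore restrict to the set where
\begin{equation}\label{eq:tight}
\sum_{j\in K_a}c_j(Z_j-Z_a)^2\le\eta^4,\quad \sum_{j\in K_b}c_j(Z_j-Z_b)^2\le\eta^4,\quad S_{I\setminus J}\le CM .
\end{equation}

If in addition $|Z_a|\le\eta$, then $\sum_{K_a}c_jZ_j^2\le5\eta^2$. Multiply $f_j$ by $e^{-z^2/\eta^2}$ for $j\in K_a$ and apply \eqref{eq:BL}. This shows that the case $|Z_a|\le\eta$ has $Q_I$-measure at most $C(C\eta)^{1-\delta}=O(\eta)$. The same holds for $b$.

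There remains the case $Z_a,Z_b<-\eta$. By \eqref{eq:tight}, the successes in each of $K_a$ and $K_b$ then have mass at most $\eta^2$. Put $n_a=c(K_a\cap I)$ and $n_b'=c(K_b\cap I)$. Thus $n_a$ is the mass of $K_a$ to the right of $a$ and does not depend on $b$; similarly $n'_b$ does not depend on $a$. Let $Q'$ be obtained from $Q_I$ by using
\[
f_j(z)=\exp\bigl(\theta z^2\one_I(j)-\lambda\one\{z>0\}\bigr)\qquad(j\in K_a\cup K_b).
\]
These functions have integral $1+e^{-\lambda}$ for $j\in I$ and half of that for $j\notin I$. So $Q'$ has $\kappa\le2$ and also $\kappa\le(1+C/\lambda)2^{n_a+n_b'-2}$. In the present case,
\[
dQ_I\le e^{-\lambda(n_a+n_b')+4\lambda\eta^2}\,dQ' ,
\]
and $S_I\in[t,t+w]$ implies $S_J\in[t-CM,t+w]$. Apply \eqref{eq:sum} and then Fact~\ref{fact:BL} to $Q'$ and $J$. With $\lambda'=\lambda-\log2$, the result is
\begin{equation}\label{eq:q}
q_{ab}\le\frac{1+C/\lambda}{4}\,e^{-\lambda'(n_a+n_b')}\,\pi_{AB}+O(\eta),
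\end{equation}
where
\[
\pi_{AB}=P\bigl(t-CM\le U_{AB}\le t+w+CM\bigr),\qquad U_{AB}=\sum_{i\in J}c_i\psi(Z_i)^2 .
\]

\medskip\noindent\emph{Step 5: summation.}
By \eqref{eq:weight}, the terms $O(\eta)$ contribute $O(Dw/\lambda)$. Concavity gives $p_a\le(\lambda/\lambda')(1-e^{-\lambda'c_a})$. Over one class, the sum of $(1-e^{-\lambda'c_a})e^{-\lambda'n_a}$ is at most one, by telescoping along its cluster. Counting the classes, we get
\begin{equation}\label{eq:tele}
\sum_{a\in A\text{ good}}p_ae^{-\lambda'n_a}\le(1+C/\lambda)\,c(A),
\end{equation}
and likewise for $b\in B$.

Fix $A$. Only blocks $B$ within mass $t$ to its right occur. For each of them, $\sum_{i\in B}c_i\psi(Z_i)^2$ has mean $4c(B)$, and its square root is $2$-Lipschitz in $g$. Except with negligible probability, all these sums are at least $4(1-1/\lambda)c(B)$. They are the increments of $U_{AB}$ as $B$ moves to the right. Hence the blocks for which $U_{AB}$ lies in the window have total mass at most $(w+CM)/(4(1-1/\lambda))+3M$. Taking expectations,
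\[
\sum_Bc(B)\pi_{AB}\le(1+C/\lambda)\,w/4 .
\]
Together with \eqref{eq:q}, \eqref{eq:tele} and $\sum_Ac(A)=D$, this proves \eqref{eq:goal}.
\end{proof}

\subsection*{From the Expected Number to the Distribution}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\Lambda=De^{-\theta t}/6$. We must show that $P(T\ge t)\le(1+C/\lambda)(1-e^{-\Lambda})$. For $\Lambda\le1/\lambda$ this follows from Proposition~\ref{prop:first}, and for $\Lambda\ge\lambda$ it is trivial. Assume $1/\lambda<\Lambda<\lambda$.

Replacing $R_i$ by two adjacent coordinates $\sqrt x\,R_i$ and $\sqrt{1-x}\,R_i$, where $0<x<1$, preserves $T$, $D$ and the condition $\Sigma\preceq\Id$. So we may divide the indices into consecutive \emph{cells} of mass one, the last possibly lighter. Group the cells into \emph{segments} of between $t^3$ and $3t^3$ cells.

Every interval meets a range of consecutive cells. It contains all of them except possibly the first and the last, which we call \emph{outer}; the others are \emph{inner}. Fix a range with $m$ inner cells. Apply \eqref{eq:BL} with $e^{\theta z^2}\one\{z>0\}$ on the inner cells and $e^{\theta z^2}$ on the outer cells, or just with $\one\{z>0\}$ on the inner cells. A run of weight at least $t$ with this range thus has probability at most $\min(4e^{-\theta t},2^{-m})$. There are $O(m+1)$ such ranges across a given boundary between segments. Hence the probability that a run of weight at least $t$ crosses any boundary is
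\begin{equation}\label{eq:cross}
O(Dt^{-3}\cdot t^2e^{-\theta t})=O(\Lambda/t).
\end{equation}

Let $s=e^{-4\lambda^4}$. For segment $l$, choose a smooth function $\beta_l$ of its coordinates, with values in $[0,1]$, equal to one on $\{T\ge t\}$ and to zero at distance $s$ or more from this set. By mollification we can arrange that $|\nabla\beta_l|\le C/s$ and that the second derivatives are bounded. If $\beta_l>0$, the segment contains an interval $I$ with
\begin{equation}\label{eq:relaxed}
\sum_{i\in I}(R_i)_-^2\le s^2,\qquad S_I\ge t-1/\lambda .
\end{equation}
For each of the $O(t^6)$ possible ranges of $I$, use in \eqref{eq:BL} the function
\[
\exp\bigl(\theta z^2-z_-^2/s^2+\lambda^4\one\{|z|\le\sqrt s\}\bigr)
\]
on the inner cells, and the same function without the middle term on the outer cells. Their integrals are $1+O(e^{-\lambda^4})$ and $2+O(e^{-\lambda^4})$. Doing this in two segments simultaneously gives
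\begin{equation}\label{eq:two}
P(\beta_l>0,\ \beta_{l'}>0)\le Ct^{12}e^{-2\theta t}\qquad(l\ne l').
\end{equation}
Doing it in one segment shows that, except with probability $O(t^6e^{-\theta t-\lambda^2})$, every $I$ satisfying \eqref{eq:relaxed} has $c(\{i\in I:|Z_i|\le\sqrt s\})\le\lambda^{-2}$. The failures in $I$ then have mass at most $\lambda^{-2}+s$.

Apply Proposition~\ref{prop:first} to the segment alone, at threshold $t-1/\lambda$. The marking rate is at most $\lambda$, so with conditional probability at least $1-2/\lambda$ none of these failures is marked, and then $T^*\ge t-1/\lambda$. If $D_l$ is the mass of the segment, we conclude that
\begin{equation}\label{eq:seg}
E\beta_l\le(1+C/\lambda)\,D_le^{-\theta t}/6 .
\end{equation}

Finally we use Gaussian interpolation, as in \cite{Slepian,Berman}. Let $\Sigma^\circ$ be the block diagonal part of $\Sigma$ with respect to the segments. For $0\le x\le1$, the matrix $x\Sigma+(1-x)\Sigma^\circ$ is $\preceq\Id$ and has the same diagonal as $\Sigma$. So \eqref{eq:two} holds for it too. Write $E_x$ for the corresponding expectation, and let $F=\prod_l(1-\beta_l)$. Gaussian integration by parts gives
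\[
\Bigl|\frac{d}{dx}E_xF\Bigr|\le\sum_{l\ne l'}E_x\bigl|\langle\nabla\beta_l,\Sigma_{ll'}\nabla\beta_{l'}\rangle\bigr|
\le Cs^{-2}t^{12}e^{-2\theta t}\sum_{l,l'}\|\Sigma_{ll'}\| .
\]
There are at most $D$ segments and $\operatorname{tr}\Sigma^2\le D$. By Cauchy--Schwarz, the last sum is at most $D^{3/2}\le(6\lambda e^{\theta t})^{3/2}$. The derivative is therefore $O(e^{-t/8})$.

At $x=0$ the segments are independent, so \eqref{eq:seg} gives $E_0F\ge\exp(-(1+C/\lambda)\Lambda)$. With \eqref{eq:cross},
\begin{align*}
P(T\ge t)&\le1-E_1F+O(\Lambda/t)\\
&\le1-e^{-(1+C/\lambda)\Lambda}+O(\Lambda/t+e^{-t/8})
\le(1+C/\lambda)(1-e^{-\Lambda}).\qedhere
\end{align*}
\end{proof}

\begin{thebibliography}{99}
\bibitem{BC} F. Beaujean, A. Caldwell, A test statistic for weighted runs, J. Statist. Plann. Inference 141 (2011) 3437; arXiv:1005.3233.
\bibitem{BCR} F. Beaujean, A. Caldwell, O. Reimann, Is the bump significant? An axion-search example, arXiv:1710.06642.
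\bibitem{AL} J.-B. Aubin, S. Leoni-Aubin, A simple lack-of-fit test for regression models, arXiv:1003.2294.
\bibitem{Feller} W. Feller, An Introduction to Probability Theory and Its Applications, Vol.~I, 3rd ed., Wiley, 1968, chap.~XIII.
\bibitem{GSW} L. Gordon, M. F. Schilling, M. S. Waterman, An extreme value theory for long head runs, Probab. Theory Related Fields 72 (1986) 279--287.
\bibitem{Frolov} A. N. Frolov, On asymptotic behaviour of increments of sums over head runs, Zap. Nauchn. Sem. POMI 260 (1999) 263--277.
\bibitem{DD} G. P. Dresden, Z. Du, A simplified Binet formula for $k$-generalized Fibonacci numbers, J. Integer Seq. 17 (2014) 14.4.7.
\bibitem{Chr} S. Christensen, Generalized Fibonacci numbers and Blackwell's renewal theorem, arXiv:1012.5006.
\bibitem{BL} H. J. Brascamp, E. H. Lieb, Best constants in Young's inequality, its converse, and its generalization to more than three functions, Adv. Math. 20 (1976) 151--173.
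\bibitem{Ball} K. Ball, Volumes of sections of cubes and related problems, Lecture Notes in Math. 1376, Springer, 1989, 251--260.
\bibitem{Barthe} F. Barthe, On a reverse form of the Brascamp--Lieb inequality, Invent. Math. 134 (1998) 335--361.
\bibitem{CDP} W.-K. Chen, N. Dafnis, G. Paouris, Improved H\"older and reverse H\"older inequalities for correlated Gaussian random vectors, arXiv:1306.2410.
\bibitem{BH} K. J. B\"or\"oczky, D. Hug, Isotropic measures, and stronger forms of the reverse isoperimetric inequality, arXiv:1410.4697.
\bibitem{BeL} K. S. Berenhaut, R. Lund, Geometric renewal convergence rates from hazard rates, J. Appl. Probab. 38 (2001) 180--194.
\bibitem{Slepian} D. Slepian, The one-sided barrier problem for Gaussian noise, Bell System Tech. J. 41 (1962) 463--501.
\bibitem{Berman} S. M. Berman, Limit theorems for the maximum term in stationary sequences, Ann. Math. Statist. 35 (1964) 502--516.
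\end{thebibliography}

\end{document}
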